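# Optimal Regret in Adaptive Denoising of Signals with Shift-Invariant Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete-time signal is observed in Gaussian noise, and one wants to recover it as accurately as the best convolution filter in a Fourier-domain $\ell_1$-ball of radius $\bar\varrho$. Ostrovskii, Harchaoui, Juditsky and Nemirovski [OHJN18] proved an oracle inequality for the $\ell_2$-loss in this problem, for signals that are $\varkappa$-close to an unknown shift-invariant subspace of dimension $s$. We prove an inequality with leading constant one for the *squared* loss, with a smaller remainder. The product $\bar\varrho\varkappa$ is replaced by $(\bar\varrho\varkappa)^{2/3}$, and the ratio of the signal length to the filter length by its square root. For every signal, the remainder is at most of the order of the filter length. The estimator is computed by second-order cone programming and uses neither $s$ nor $\varkappa$. For $\varkappa$ above an explicit threshold, we show that the remainder is minimax optimal up to an absolute constant, jointly in all parameters.

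## 1 Introduction

Let $D_n=\{-n,\dots,n\}$, let $\mathbb C(\mathbb Z)$ be the space of two-sided complex sequences, and let $\mathbb C_m(\mathbb Z)$ consist of those supported in $D_m$. A signal $x\in\mathbb C(\mathbb Z)$ is to be recovered on $D_n$ from

$$y_t=x_t+\sigma\zeta_t,\qquad t\in D_{m+n},\tag{1}$$

where $m\ge1$ and the $\zeta_t$ are independent circular complex Gaussians with $\mathbb E|\zeta_t|^2=1$. Errors are measured by $\|z\|_{n,2}^2=\sum_{t\in D_n}|z_t|^2$. Throughout,

$$M=2m+1,\qquad N=2n+1,\qquad \kappa=\sqrt{N/M}.$$

The approach initiated in [Nem91] and pursued in [JN09, HJNO15, OHJN16, OHJN18] is to compete with the linear estimators $\varphi*y$, $\varphi\in\mathbb C_m(\mathbb Z)$. The size of a filter is measured by

$$\varrho(\varphi)=\sum_{k\in D_m}|\tilde\varphi(\omega_k)|,\qquad \tilde\varphi(\omega)=\sum_\tau\varphi_\tau e^{-i\omega\tau},\qquad \omega_k=\frac{2\pi k}{M},$$

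which is $\sqrt M$ times the $\ell_1$-norm of its unitary discrete Fourier transform. The signals of interest are those of [OHJN18, Assumption 2.1]. Let $[\Delta x]_t=x_{t-1}$.

**Definition 1.1 (Approximate shift-invariance).** For $s\in\mathbb Z_+$ and $0\le\varkappa\le\infty$, the class $\mathcal X(s,\varkappa)$ consists of the signals $x=x^{\mathcal S}+\varepsilon$, where $x^{\mathcal S}$ lies in a subspace $\mathcal S\subset\mathbb C(\mathbb Z)$ with $\Delta\mathcal S\subseteq\mathcal S$ and $\dim\mathcal S\le s$, and $\|\Delta^\tau\varepsilon\|_{n,2}\le\sigma\varkappa$ for all $\tau\in D_m$.

In particular, $\mathcal X(s,\infty)$ contains every signal. The main result of [OHJN18], Theorem 2.1 there, concerns the least-squares filter

$$\hat\varphi_{\rm ls}\in\operatorname*{Argmin}_{\varphi\in\mathbb C_m(\mathbb Z)}\big\{\|y-\varphi*y\|_{n,2}^2:\ \varrho(\varphi)\le\bar\varrho\big\}.\tag{Con}$$

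For $x\in\mathcal X(s,\varkappa)$ and a feasible $\varphi$, it states that with probability at least $1-\alpha$,

$$\begin{gathered}\|x-\hat\varphi_{\rm ls}*y\|_{n,2}\le\|x-\varphi*y\|_{n,2}+C\sigma Q_0^{1/2},\\ Q_0=\bar\varrho(\kappa^2+1)\log\frac{m+n}{\alpha}+\bar\varrho\varkappa\sqrt{\log(1/\alpha)}+s .\end{gathered}\tag{2}$$

Ostrovskii [Ost24] later treated the case $m=n$, $\varkappa=0$, with an oracle that reproduces $\mathcal S$ exactly. By adding a Fourier-domain $\ell_\infty$ constraint, he obtained squared loss of order $\sigma^2(s\log(en)+\log(1/\alpha))\log^2(es)$ on $D_n$. That result does not address approximate shift-invariance or general oracles. Squared-loss inequalities with leading constant one are known for the aggregation of affine estimators [LB06, DS12, Bel18], and optimal rates for their convex and linear aggregation are studied in [Pen26]. Those rates are worst-case over the family being aggregated, so they do not reflect $s$, $\varkappa$ or the convolution structure.

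Squaring (2) produces a cross term that grows with the loss of the oracle. Thus (2) does not bound the excess squared loss, or *regret*, by $C\sigma^2Q_0$, and it does not say which terms of $Q_0$ are necessary. This leads to the question:

*What is the smallest regret attainable on $\mathcal X(s,\varkappa)$ against the filters with $\varrho(\varphi)\le\bar\varrho$?*

**Contributions.** For $n\ge m$ and $1\le\bar\varrho\le M$, put

$$Q=\min\Big\{M,\ \ \bar\varrho\log\frac{eM}{\bar\varrho}+\bar\varrho\kappa\sqrt{\log\Big(e+\frac{M}{\bar\varrho\kappa}\Big)}+(\bar\varrho\varkappa)^{2/3}+s\Big\}.\tag{3}$$

- We construct a tractable estimator with regret at most $C\sigma^2Q$ (Theorem 2.1).
- We show that no estimator has worst-case regret below $c\sigma^2Q$, once $m$ exceeds an absolute constant and $\varkappa^2\ge s+\bar\varrho(\kappa^2+\log(eM/\bar\varrho))$ (Theorem 3.1).
- For unknown $\bar\varrho$, a penalized version has regret linear in $\varrho(\varphi)$ (Theorem 2.2). The squared remainder in [OHJN18, Theorem 2.2] is quadratic.
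- These estimators use $\sigma$. For (Con) itself, which does not, we also strengthen (2), for all $m$ and $n$ (Theorem 2.3).

Several ingredients are borrowed. Projecting out $\mathcal S$ comes from [OHJN18]. Our criterion is based on Stein's unbiased risk estimate [Ste81], and we offset its fluctuations by its curvature, as in [Bel18]. Random rounding is a form of Maurey's argument [Pis81], standard in aggregation [Nem00, Tsy03]. The exponent $2/3$ is suggested by entropy bounds for convex hulls [BP90]. Block thresholding is classical, see [Cai99]. What we add is a rounding grid adapted to the signal, a way to compete with filters of large operator norm, and the lower-bound constructions.

**Organization of further sections.** Section 2 describes the estimators and their guarantees, and Section 3 gives the lower bound. All proofs of the theorems are in the appendices.

### 1.1 Notation

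Letters $C,c$ denote positive absolute constants, and $C_b$ depends on $b$ only. We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle=u^Hv$, and $\delta^j$ for the unit pulse at $j$. A matrix $B$ has singular values $\varsigma_1(B)\ge\varsigma_2(B)\ge\dots$ and operator, Frobenius and nuclear norms $\|B\|_{\rm op}$, $\|B\|_F$, $\|B\|_*$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. The confidence parameter $\alpha$ lies in $(0,1]$. The normalization $\mathbb E|\zeta_t|^2=2$ of [OHJN18] differs from ours by a rescaling of $\sigma$.

## 2 Main results

**Preliminaries.** The *gain* of a filter is $g(\varphi)=\max_\omega|\tilde\varphi(\omega)|$. By Fourier inversion, $g(\varphi)\le\sum_\tau|\varphi_\tau|\le\varrho(\varphi)$.

Let $J=\lceil\kappa^2\rceil+1$. Split the Fourier grid $\Theta$ of size $JM$ into the *bands*

$$\Theta_k=\Big\{\omega_k+\frac{2\pi j}{JM}:\ 0\le j<J\Big\},\qquad k\in D_m .$$

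The zero-padded transform $[Uz]_\theta=(JM)^{-1/2}\sum_{t\in D_n}z_te^{-i\theta t}$ is an isometry from $\mathbb C^N$ into $\mathbb C^\Theta$. For $r\in\mathbb C^\Theta$, let $r_k$ be its restriction to $\Theta_k$. Define bandwise soft thresholding by

$$[\mathcal T_\lambda r]_k=\Big(1-\frac{\sigma\sqrt{2(\kappa^2+\lambda)}}{\|r_k\|}\Big)_+r_k .$$

**Construction of estimators.** With the absolute constant $b_*$ of Lemma A.4, put

$$\Gamma(\varphi)=\sum_{\theta\in\Theta}\big(|\tilde\varphi(\theta)|-b_*\big)_+,\qquad \mathcal C(\varphi)=\|y-\varphi*y\|_{n,2}^2+2\sigma^2N\operatorname{Re}\varphi_0+10\sigma^2\Gamma(\varphi).$$

The second term of $\mathcal C$ is Stein's correction, and the third discourages large gain. After fitting a filter, we add back the thresholded residual. On $D_n$, set

$$\hat x[\varphi,\lambda]=\varphi*y+U^H\mathcal T_\lambda U(y-\varphi*y).$$

The constrained and penalized estimators are

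$$\hat x_{\rm con}=\hat x\big[\hat\varphi,\log(eM/\bar\varrho)\big],\qquad\hat\varphi\in\operatorname{Argmin}\{\mathcal C(\varphi):\varrho(\varphi)\le\bar\varrho\},\tag{Con°}$$

$$\hat x_{\rm pen}=\hat x[\hat\varphi,\lambda],\qquad\hat\varphi\in\operatorname{Argmin}\{\mathcal C(\varphi)+c_*\sigma^2\lambda\varrho(\varphi)\}.\tag{Pen°}$$

Here $\varphi$ ranges over $\mathbb C_m(\mathbb Z)$, and $c_*$ is an absolute constant fixed in Appendix A.4. Both problems are second-order cone programs. They have solutions because $N|\varphi_0|\le\Gamma(\varphi)+b_*JM$, which makes $\mathcal C$ coercive.

### 2.1 Oracle inequalities for squared $\ell_2$-loss

**Theorem 2.1.** *Let $n\ge m$, $1\le\bar\varrho\le M$ and $x\in\mathcal X(s,\varkappa)$. Fix $\varphi\in\mathbb C_m(\mathbb Z)$ with $\varrho(\varphi)\le\bar\varrho$. With probability at least $1-\alpha$,*

$$\|x-\hat x_{\rm con}\|_{n,2}^2\le\|x-\varphi*y\|_{n,2}^2+C\sigma^2\big[Q+(1+g(\varphi))\log(1/\alpha)\big].\tag{4}$$

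*Moreover,*

$$\mathbb E\|x-\hat x_{\rm con}\|_{n,2}^2\le\min_{\varrho(\varphi)\le\bar\varrho}\mathbb E\|x-\varphi*y\|_{n,2}^2+C\sigma^2Q.\tag{5}$$

The next result does not require a bound on $\varrho(\varphi)$.

**Theorem 2.2.** *Let $n\ge m$, $x\in\mathcal X(s,\varkappa)$ and $\lambda\ge\lambda_0:=\log(eM)+\kappa\sqrt{2\log(eM)}$. For each fixed $\varphi\in\mathbb C_m(\mathbb Z)$, with probability at least $1-\alpha$,*

$$\|x-\hat x_{\rm pen}\|_{n,2}^2\le\|x-\varphi*y\|_{n,2}^2+C\sigma^2\Big[\lambda\varrho(\varphi)+\frac{\varkappa^2}{\lambda^2}+s+(1+g(\varphi))\log\frac e\alpha\Big].$$

The same method applies to the original estimator.

**Theorem 2.3.** *Let $n\ge0$, $1\le\bar\varrho\le M$ and $x\in\mathcal X(s,\varkappa)$. With probability at least $1-\alpha$,*

$$\begin{aligned}\|x-\hat\varphi_{\rm ls}*y\|_{n,2}^2\le{}&\min_{\varrho(\varphi)\le\bar\varrho}\|x-\varphi*y\|_{n,2}^2\\&+C\sigma^2\Big[\bar\varrho\log(eM)+\bar\varrho\kappa^2\log(e\bar\varrho)+(\bar\varrho\varkappa)^{2/3}+s+\log\frac1\alpha\Big].\end{aligned}$$

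**Discussion of the results.** For $\alpha\le1/2$, the brackets in Theorems 2.1 and 2.3 are at most $CQ_0$, so either theorem yields a bound of the form (2) on taking square roots. The improvement can be polynomial. For example, let $\bar\varrho$, $s$ and $\alpha$ be fixed.

- If $m=n$ and $\varkappa=\sqrt n$, then $Q_0\asymp n^{1/2}$ and $Q\asymp n^{1/3}$.
- If $n=m^2$ and $\varkappa=\kappa$, then $Q_0\asymp m\log m$ and $Q\asymp\sqrt{m\log m}$.

The estimator has to be changed to remove the factor $\kappa^2$. For $\bar\varrho=M$, the filter $\delta^0$ is feasible, so (Con) returns $y$ on $D_n$. Its regret at $x=0$ is then $\sigma^2N=\sigma^2\bar\varrho\kappa^2$, whereas $Q=M$.

In Theorem 2.2, the choice $\lambda=\lambda_0$ needs no information on the signal. If $\varkappa$ is known, as in [OHJN18, Theorem 2.2], the choice $\lambda=\lambda_0+\varkappa^{2/3}$ gives expected regret at most $C\sigma^2[(1+\varrho(\varphi))(\lambda_0+\varkappa^{2/3})+s]$. We have not tried to optimize any of the constants.

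### 2.2 Corollaries for two extreme cases

The first case is that of no structure.

**Corollary 2.1.** *Let $n\ge m$ and $\bar\varrho=M$. For every $x\in\mathbb C(\mathbb Z)$,*

$$\mathbb E\|x-\hat x_{\rm con}\|_{n,2}^2\le\min_{\varphi\in\mathbb C_m(\mathbb Z)}\mathbb E\|x-\varphi*y\|_{n,2}^2+C\sigma^2M .$$

Indeed, a filter with $\|\varphi\|>1$ has larger risk than $\delta^0$, and every other filter satisfies $\varrho(\varphi)\le M\|\varphi\|\le M$. The remainder is the usual price of linear aggregation [Nem00, Tsy03], and it does not depend on $n$ or on $x$.

The second case is exact shift-invariance, with $m=n$, $\varkappa=0$ and $1\le s\le m$. By [Ost24, Proposition 2.1], some filter with $\varrho(\varphi)\le2s$ and $g(\varphi)\le1$ satisfies $\varphi*x=x$. Its squared loss is at most $C\sigma^2(s+\log(1/\alpha))$ with probability $1-\alpha$. Hence (4) with $\bar\varrho=2s$ also contains the bound of [Ost24] quoted in the introduction, without the factor $\log^2(es)$.

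## 3 Optimality of the remainder

Define the minimax regret, with the infimum over all estimators, by

$$\mathrm{Reg}^*=\inf_{\hat x}\sup_{x\in\mathcal X(s,\varkappa)}\Big\{\mathbb E\|x-\hat x\|_{n,2}^2-\min_{\varrho(\varphi)\le\bar\varrho}\mathbb E\|x-\varphi*y\|_{n,2}^2\Big\}.$$

**Theorem 3.1.** *There is an absolute constant $m_0$ such that, whenever $n\ge m\ge m_0$, $1\le\bar\varrho\le M$ and*

$$\varkappa^2\ge s+\bar\varrho\big(\kappa^2+\log(eM/\bar\varrho)\big),\tag{6}$$

*one has $c\sigma^2Q\le\mathrm{Reg}^*\le C\sigma^2Q$.*

Condition (6) allows the approximation error to be at least as large as the stochastic error of fitting $s$ parameters and $\bar\varrho$ unknown bands. Each term of (3) dominates somewhere in this range. Some such condition is needed, since $\mathcal X(0,0)$ contains only signals that vanish on $D_{m+n}$. We do not claim optimality when (6) fails.

The first two terms of the sum in (3) come from frequency bands that are too weak to be detected but that the oracle can exploit. The last two come from the margin $D_{m+n}\setminus D_n$: a small filter can copy a large pulse in the margin onto an unknown pattern in $D_n$. In particular, for $\varkappa=\infty$ the regret is of order $\sigma^2M$ already when $\bar\varrho=1$.

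## A Proof of oracle inequalities

By scaling, we take $\sigma=1$ in both appendices.

### A.1 Technical tools

**Convolution matrices.** Regard $x,y,\zeta$ as vectors of length $L=N+M-1$. Let $A_\varphi$ be the $N\times L$ matrix that maps $z$ to the restriction of $\varphi*z$ to $D_n$, and let $P=A_{\delta^0}$. Let $u^k\in\mathbb C_m(\mathbb Z)$ have entries $e^{i\omega_k\tau}/M$, and put $A_k=A_{u^k}$. Then $\varphi=\sum_k\tilde\varphi(\omega_k)u^k$. Parseval's identity and Fourier inversion give

$$\|A_\varphi\|_F^2=N\|\varphi\|^2=\kappa^2\sum_k|\tilde\varphi(\omega_k)|^2,\qquad \operatorname{Tr}(P^HA_\varphi)=N\varphi_0=\kappa^2\sum_k\tilde\varphi(\omega_k),\tag{7}$$

$$\sum_k\|A_kz\|^2=\frac1M\sum_{\tau\in D_m}\|\Delta^\tau z\|_{n,2}^2\le\|z\|^2 .\tag{8}$$

Define $V$ like $U$, with $D_{m+n}$ in place of $D_n$. It is an isometry because $L\le JM$. Convolution multiplies the sinusoid of frequency $\theta$ by $\tilde\varphi(\theta)$, so

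$$A_\varphi V^H=U^H\operatorname{Diag}(\tilde\varphi(\theta))_{\theta\in\Theta}.\tag{9}$$

**Large singular values.** Put $\chi(u)=u^2/(1+u)$, which is increasing for $u\ge0$, and

$$\mathcal H(B)=\sum_j\chi(\varsigma_j(B)),\qquad \mathcal N_b(B)=\sum_j(\varsigma_j(B)-b)_+=\max_{K\ge0}\Big[\sum_{j\le K}\varsigma_j(B)-bK\Big].$$

Neither quantity increases when $B$ is multiplied by a contraction. The triangle inequality for Ky Fan norms, the bound $(u-1)_+\le u^2/4$, and (9) give, respectively,

$$\mathcal N_{b+b'}(B\pm B')\le\mathcal N_b(B)+\mathcal N_{b'}(B'),\quad \mathcal N_1(B)\le\tfrac14\|B\|_F^2,\quad \mathcal N_b(A_\varphi)\le\sum_{\theta\in\Theta}(|\tilde\varphi(\theta)|-b)_+ .\tag{10}$$

**Gaussian bounds.** If $q\ge0$ is a quadratic function on $\mathbb C^L$ with quadratic part $z^HGz$, where $G\succ0$, completing the square gives

$$\pi^{-L}\int e^{-q(z)}\,dz\le1/\det G.\tag{11}$$

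**Lemma A.1.** *Let the matrices $G_k$, $k\in D_m$, satisfy $\sum_kG_k^HG_k\preceq I$ and $\|G_k\|_F^2\le\kappa^2$. For $\lambda\ge0$, the variable $Y=\sum_k(\|G_k\zeta\|^2-2\kappa^2-2\lambda)_+$ satisfies $\mathbb Ee^{Y/2}\le\exp(Me^{-\lambda})$.*

*Proof.* For $0\preceq G\preceq I$ one has $\mathbb Ee^{\zeta^HG\zeta/2}=1/\det(I-G/2)\le e^{\operatorname{Tr}G}$. Write $Y=\max_{S\subseteq D_m}\sum_{k\in S}(\|G_k\zeta\|^2-2\kappa^2-2\lambda)$ and sum over $S$. This gives $\mathbb Ee^{Y/2}\le\sum_Se^{-\lambda|S|}=(1+e^{-\lambda})^M$. ∎

The process that we have to control is

$$Z(B)=2\operatorname{Re}\big[\langle P\zeta,By\rangle-\operatorname{Tr}(P^HB)\big]-\tfrac12\|By\|^2 .$$

For a projector $\Pi$ of rank $K$ we have $Z(B)=Z(\Pi B)+Z(\Pi^\perp B)$. Completing the square in the first term, and bounding its trace by $\|\Pi B\|_*$, we get

$$Z(B)\le Z(\Pi^\perp B)+2\|\Pi P\zeta\|^2+2\sum_{j\le K}\varsigma_j(B).\tag{12}$$

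The next lemma extends an exponential bound of the type used in [Bel18] to matrices of arbitrary norm.

**Lemma A.2.** *Let $b\ge2$ and $\gamma_b=\frac18(b+2)^{-2}$. For every $x$ and every deterministic $N\times L$ matrix $B$,*

$$\log\mathbb Ee^{\gamma_bZ(B)}\le\gamma_b\big[7\mathcal N_b(B)-\tfrac14\mathcal H(B)\big].$$

*Proof.* Write $\gamma=\gamma_b$, and suppose first that $\|B\|_{\rm op}\le2b$. The function

$$q(z)=\|z\|^2-4\gamma\operatorname{Re}\langle Pz,B(x+z)\rangle+\gamma\|B(x+z)\|^2$$

is nonnegative because $\gamma\le1/4$. Its quadratic part has matrix $I+E$, where $E=-2\gamma(P^HB+B^HP)+\gamma B^HB$. We have $\|E\|_{\rm op}\le1/2$ and $\|E\|_F^2\le4\gamma^2(b+2)^2\|B\|_F^2=\frac\gamma2\|B\|_F^2$. By (11) and $\log\det(I+E)\ge\operatorname{Tr}E-\|E\|_F^2$,

$$\log\mathbb Ee^{2\gamma Z(B)}\le-4\gamma\operatorname{Re}\operatorname{Tr}(P^HB)-\operatorname{Tr}E+\|E\|_F^2\le-\tfrac\gamma2\|B\|_F^2 .$$

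For general $B$, let $\Pi$ project onto the $K$ left singular vectors with $\varsigma_j>2b$, and put $\Sigma=\sum_{j\le K}\varsigma_j$. Then $4K\le\Sigma\le2\mathcal N_b(B)$. Combine (12), the Cauchy–Schwarz inequality, the preceding bound for $\Pi^\perp B$, and $\mathbb Ee^{4\gamma\|\Pi P\zeta\|^2}\le e^{8\gamma K}$. This yields

$$\gamma^{-1}\log\mathbb Ee^{\gamma Z(B)}\le2\Sigma+4K-\tfrac14\sum_{j>K}\varsigma_j^2\le\tfrac{13}4\Sigma-\tfrac14\mathcal H(B),$$

where we used $\chi(u)\le\min(u,u^2)$. ∎

**Filters of large gain.** The following two lemmas are proved in Appendix B.

**Lemma A.3.** *For $\varphi\in\mathbb C_m(\mathbb Z)$ and $u>0$, at most $C\varrho(\varphi)/u$ indices $k\in D_m$ satisfy $\max_{[\omega_k,\omega_{k+1}]}|\tilde\varphi|>u$.*

Linear estimators with operator norm above one are inadmissible [Coh66]. The next lemma gives a quantitative counterpart for filters: a large $\Gamma(\varphi)$ forces a large thresholded residual.

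**Lemma A.4.** *The absolute constant $b_*\ge2$ in the definition of $\Gamma$ can be chosen so that the following holds. For $n\ge m$, $\lambda\ge0$, any $x$ and any fixed $\varphi\in\mathbb C_m(\mathbb Z)$, with probability at least $1-\alpha$,*

$$80\,\Gamma(\varphi)\le\|\mathcal T_\lambda U(P-A_\varphi)y\|^2+C\big[\lambda\varrho(\varphi)+(1+g(\varphi))\log(1/\alpha)\big].$$

### A.2 A uniform bound on the stochastic term

**Proposition A.1.** *Let $b\ge2$.*

*(i) If $x\in\mathcal X(s,\varkappa)$ and $\lambda\ge\max(1,\kappa)$, then with probability at least $1-\alpha$, for all $h\in\mathbb C_m(\mathbb Z)$,*

$$Z(A_h)\le10\,\mathcal N_b(A_h)+C_b\big[\lambda\varrho(h)+R(\lambda)+\log(e/\alpha)\big],$$

*where $R(\lambda)=Me^{-\lambda}+Me^{-\lambda^2/(2\kappa^2)}+\varkappa^2/\lambda^2+s$.*

*(ii) If $n\ge m$, the same holds for every $x$ with the bracket replaced by $M+\log(e/\alpha)$.*

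*Proof.* In Steps 1° and 2°, fix $\lambda\ge0$, a deterministic projector $\Pi$ of rank $K$, and deterministic mesh sizes $\mu_k\in(0,1]$. Put $v_k=\|\Pi^\perp A_kx\|^2$ and $\gamma=\gamma_{b+1}$.

**Step 1°: rounding.** Consider the grid

$$\mathcal G=\Big\{\sum_k\mu_kz_ku^k:\ z_k\in\mathbb Z+i\mathbb Z\Big\}.$$

Given $h=\sum_kf_ku^k$, round each $\operatorname{Re}f_k$ and $\operatorname{Im}f_k$ to a neighbouring point of $\mu_k\mathbb Z$, independently and without bias. Call the result $h'=\sum_kf'_ku^k$, and let $\mathbb E'$ denote expectation over the rounding alone. Then

$$w_k:=\mathbb E'|f'_k-f_k|^2\le\min(2\mu_k|f_k|,\ \mu_k^2).\tag{13}$$

Put $\varrho_1(h)=\sum_k(|\operatorname{Re}f_k|+|\operatorname{Im}f_k|)$. Rounding does not cross zero, so $\mathbb E'\varrho_1(h')=\varrho_1(h)\le2\varrho(h)$. By (7) and (10),

$$\mathbb E'\mathcal N_{b+1}(A_{h'})\le\mathcal N_b(A_h)+\frac{\kappa^2}4\sum_kw_k .$$

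Finally, $Z(B)$ is a real-linear function of $B$ minus $\frac12\|By\|^2$. Hence

$$Z(\Pi^\perp A_h)-\mathbb E'Z(\Pi^\perp A_{h'})=\frac12\sum_kw_k\|\Pi^\perp A_ky\|^2\le\sum_kw_k\big(v_k+\|A_k\zeta\|^2\big).$$

**Step 2°: reduction to the grid.** Define

$$X=\sup_{h'\in\mathcal G}\big\{Z(\Pi^\perp A_{h'})-8\mathcal N_{b+1}(A_{h'})-\gamma^{-1}\lambda\varrho_1(h')\big\}.$$

Let $Y$ be the variable of Lemma A.1 with $G_k=A_k$. That lemma applies by (7) and (8). From (12), Step 1° and $w_k\le1$ we obtain, for all $h$,

$$\begin{aligned}Z(A_h)\le{}&10\,\mathcal N_b(A_h)+2bK+2\|\Pi P\zeta\|^2+X+Y\\&+2\gamma^{-1}\lambda\varrho(h)+\sum_kw_k(4\kappa^2+v_k+2\lambda).\end{aligned}\tag{14}$$

The three random variables on the right do not depend on $h$. We know that $\mathbb Ee^{\|\Pi P\zeta\|^2/2}=2^K$ and $\mathbb Ee^{Y/2}\le\exp(Me^{-\lambda})$. By Markov's inequality, it remains to bound $K$, the last sum in (14), and $\log\mathbb Ee^{\gamma X}$.

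**Step 3°: proof of (i).** We may assume $\varkappa<\infty$. Since $\Delta$ is injective and $\mathcal S$ is finite-dimensional, $\Delta\mathcal S=\mathcal S$. Thus $A_kx^{\mathcal S}$ belongs to the restriction $P\mathcal S$ of $\mathcal S$ to $D_n$. By (8), $\sum_k\|A_k\varepsilon\|^2\le\varkappa^2$.

Let $\Pi$ project onto the span of $P\mathcal S$ and of those $A_k\varepsilon$ whose norm exceeds $\lambda$. Then

$$K\le s+\varkappa^2/\lambda^2,\qquad v_k\le\lambda^2,\qquad\sum_kv_k\le\varkappa^2 .$$

Choose

$$\mu_k=\min\Big\{1,\ \frac{\lambda}{\kappa^2+v_k}\Big\}.$$

By (13), the last sum in (14) is at most $12\lambda\varrho(h)$. Moreover,

$$\lambda\mu_k\ge\min\Big\{\lambda,\frac{\lambda^2}{2\kappa^2},\frac{\lambda^2}{2v_k}\Big\}\ge\frac12 .$$

Applying Lemma A.2 to each $\Pi^\perp A_{h'}$ gives

$$\mathbb Ee^{\gamma X}\le\sum_{h'\in\mathcal G}e^{-\lambda\varrho_1(h')}=\prod_k\Big(\sum_{j\in\mathbb Z}e^{-\lambda\mu_k|j|}\Big)^2\le\exp\Big(12\sum_ke^{-\lambda\mu_k}\Big).$$

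Since $e^{-\lambda^2/(2v_k)}\le v_k/\lambda^2$, we have $\sum_ke^{-\lambda\mu_k}\le R(\lambda)$. This proves (i).

**Step 4°: proof of (ii).** Let $\Pi$ project onto the span of all $A_kx$, so that $K\le M$ and $v_k=0$. Take $\lambda=0$ and $\mu_k=1/\kappa$. By (13), the last sum in (14) is at most $4M$.

To sum over the grid, we need a lower bound on $\mathcal H(A_{h'})$. Place $\lfloor\kappa^2\rfloor$ consecutive intervals of length $M$ in $D_n$ and keep every other one. This gives at least $\kappa^2/4$ intervals $I_j$ whose neighbourhoods $I_j+D_m$ are disjoint and have $2M-1$ points each. Let $U_0$ and $V_0$ have the columns

$$M^{-1/2}e^{i\omega_kt}\mathbf 1_{I_j}(t)\qquad\text{and}\qquad(2M)^{-1/2}e^{i\omega_kt}\mathbf 1_{I_j+D_m}(t),$$

indexed by $(j,k)$. Both matrices are contractions, and $U_0^HA_{h'}V_0$ is diagonal with entries $f'_k/\sqrt2$. For $f'_k=z_k/\kappa$ it follows that

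$$\mathcal H(A_{h'})\ge\frac{\kappa^2}4\sum_k\chi\Big(\frac{|z_k|}{\sqrt2\kappa}\Big)\ge\frac18\sum_k\chi(|z_k|).$$

Since $\varsigma_j(\Pi^\perp B)\ge\varsigma_{j+K}(B)$, we also have

$$\mathcal H(\Pi^\perp A_{h'})\ge\mathcal H(A_{h'})-(b+1)M-\mathcal N_{b+1}(A_{h'}).$$

Lemma A.2 now gives

$$\mathbb Ee^{\gamma X}\le e^{\gamma(b+1)M/4}\Big(\sum_{z\in\mathbb Z+i\mathbb Z}e^{-\gamma\chi(|z|)/32}\Big)^M\le e^{C_bM}.\qquad∎$$

### A.3 Proof of Theorem 2.1

Write $\mathcal L(\varphi)=\|Px-A_\varphi y\|^2$ and $h=\hat\varphi-\varphi$, so that $\varrho(h)\le2\bar\varrho$.

**Step 1°.** For $0<u<1$, optimality and convexity give

$$\mathcal C(\hat\varphi)\le\mathcal C((1-u)\hat\varphi+u\varphi)\le(1-u)\mathcal C(\hat\varphi)+u\,\mathcal C(\varphi)-u(1-u)\|A_hy\|^2 .$$

Letting $u\downarrow0$, we get $\mathcal C(\hat\varphi)+\|A_hy\|^2\le\mathcal C(\varphi)$. After substituting $Py=Px+P\zeta$ and using (7), this becomes

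$$\mathcal L(\hat\varphi)+\tfrac12\|A_hy\|^2\le\mathcal L(\varphi)+Z(A_h)+10\Gamma(\varphi)-10\Gamma(\hat\varphi).\tag{15}$$

**Step 2°.** Apply Proposition A.1 with $b=2b_*$. If $Q=M$, use part (ii). Otherwise use part (i) with

$$\lambda=\log\frac{eM}{\bar\varrho}+\kappa\sqrt{2\log\Big(e+\frac M{\bar\varrho\kappa}\Big)}+\Big(\frac{\varkappa^2}{\bar\varrho}\Big)^{1/3}.$$

Then $R(\lambda)\le\bar\varrho+\bar\varrho\kappa+(\bar\varrho\varkappa)^{2/3}+s$, so $\lambda\varrho(h)+R(\lambda)\le CQ$. By (10), $\mathcal N_{2b_*}(A_h)\le\Gamma(\hat\varphi)+\Gamma(\varphi)$. Thus, with probability at least $1-\alpha/3$,

$$\mathcal L(\hat\varphi)+\tfrac12\|A_hy\|^2\le\mathcal L(\varphi)+20\Gamma(\varphi)+C[Q+\log(e/\alpha)].\tag{16}$$

**Step 3°.** We show that thresholding pays for the term $20\Gamma(\varphi)$. Let $\lambda'=\log(eM/\bar\varrho)$ and $\mathcal T=\mathcal T_{\lambda'}$. Then $I-\mathcal T$ is the metric projection onto the convex set $\{r:\max_k\|r_k\|^2\le2(\kappa^2+\lambda')\}$. Put

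$$\xi=UP\zeta,\qquad\hat r=U(P-A_{\hat\varphi})y,\qquad r=U(P-A_\varphi)y,\qquad p=\hat r-\mathcal T\hat r .$$

We have $\hat x_{\rm con}-Px=U^H(\xi-p)$ and $\|\xi-\hat r\|^2=\mathcal L(\hat\varphi)$. The projection property gives $\operatorname{Re}\langle\xi-\mathcal T\xi-p,\mathcal T\hat r\rangle\le0$. Hence

$$\begin{aligned}\|\xi-p\|^2&=\mathcal L(\hat\varphi)-\|\mathcal T\hat r\|^2+2\operatorname{Re}\langle\xi-p,\mathcal T\hat r\rangle\\&\le\mathcal L(\hat\varphi)-\tfrac12\|\mathcal T\hat r\|^2+2\|\mathcal T\xi\|^2 .\end{aligned}$$

The distance to a set is 1-Lipschitz, so $\|\mathcal Tr\|^2\le2\|\mathcal T\hat r\|^2+2\|A_hy\|^2$. Combining these bounds with (16),

$$\|x-\hat x_{\rm con}\|_{n,2}^2\le\mathcal L(\varphi)+\big[20\Gamma(\varphi)-\tfrac14\|\mathcal Tr\|^2\big]+2\|\mathcal T\xi\|^2+C[Q+\log(e/\alpha)].$$

**Step 4°.** By Lemma A.4, the first bracket is at most $C[\lambda'\varrho(\varphi)+(1+g(\varphi))\log(3/\alpha)]$ with probability $1-\alpha/3$.

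Let $U_k$ consist of the rows of $U$ in band $k$, so that $\|U_kP\|_F^2=\kappa^2$. We have $\|\mathcal T\xi\|^2\le\sum_k(\|U_kP\zeta\|^2-2\kappa^2-2\lambda')_+$. By Lemma A.1, this is at most $2Me^{-\lambda'}+2\log(3/\alpha)$ with probability $1-\alpha/3$.

Each of $1$, $g(\varphi)$, $\lambda'\bar\varrho$ and $Me^{-\lambda'}$ is at most $Q$, and (4) follows. The estimator does not depend on $\alpha$, so integrating the tail bound gives (5). ∎

### A.4 Proofs of Theorems 2.2 and 2.3

For Theorem 2.2, let $c_*$ be the constant $C_{2b_*}$ of Proposition A.1(i). The right-hand side of (15) acquires the term $c_*\lambda(\varrho(\varphi)-\varrho(\hat\varphi))$. We have $\varrho(h)\le\varrho(\hat\varphi)+\varrho(\varphi)$, and $R(\lambda)\le1+\varkappa^2/\lambda^2+s$ for $\lambda\ge\lambda_0$. Therefore (16) holds with $\lambda\varrho(\varphi)+\varkappa^2/\lambda^2+s$ in place of $Q$. Steps 3° and 4° with $\lambda'=\lambda$ complete the proof. ∎

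For Theorem 2.3, let $h=\hat\varphi_{\rm ls}-\varphi$. The argument of Step 1° and (7) give, for all feasible $\varphi$,

$$\mathcal L(\hat\varphi_{\rm ls})\le\mathcal L(\varphi)+Z(A_h)+2N\operatorname{Re}h_0\le\mathcal L(\varphi)+Z(A_h)+4\kappa^2\bar\varrho .$$

By (10), Lemma A.3 and $g(h)\le2\bar\varrho$,

$$\mathcal N_2(A_h)\le J\int_2^{2\bar\varrho}\frac{C\bar\varrho}u\,du\le C(\kappa^2+1)\bar\varrho\log\bar\varrho .$$

It remains to apply Proposition A.1(i) with $b=2$ and $\lambda=\log(eM)+\kappa^2+(\varkappa^2/\bar\varrho)^{1/3}$, for which $R(\lambda)\le1+(\bar\varrho\varkappa)^{2/3}+s$. ∎

## B Technical proofs

### B.1 Proof of Lemma A.3

We use the classical weak-type inequality for the discrete Hilbert transform, see [HMW73]: for $a\in\ell_1(\mathbb Z)$ and $u>0$,

$$\#\Big\{k\in\mathbb Z:\Big|\sum_{l\ne k}\frac{a_l}{k-l}\Big|>u\Big\}\le\frac{C\|a\|_1}u .$$

Let $\omega=2\pi(k+v)/M$ with $k\in D_m$ and $0\le v\le1$. Dirichlet interpolation gives

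$$\tilde\varphi(\omega)=\sum_{|j|\le m}\tilde\varphi(\omega_{k-j})\,d_j(v),\qquad d_j(v)=\frac{(-1)^j\sin\pi v}{M\sin(\pi(j+v)/M)} .$$

We have $|d_j|\le1$, and $1/\sin z-1/z$ is bounded for $|z|\le2\pi/3$. Hence, for $0<|j|\le m$,

$$d_j(v)=\frac{(-1)^j\sin\pi v}{\pi j}+O(j^{-2}+M^{-1}).$$

Put $a_l=(-1)^l\tilde\varphi(\omega_l)\mathbf 1\{|l|\le2m\}$, so that $\|a\|_1\le2\varrho(\varphi)$. Terms with $|k-l|>m$ contribute at most $\|a\|_1/m$ to the Hilbert transform. Consequently

$$\max_{[\omega_k,\omega_{k+1}]}|\tilde\varphi|\le\Big|\sum_{l\ne k}\frac{a_l}{k-l}\Big|+C\sum_l|a_l|\big[(1+|k-l|)^{-2}+M^{-1}\big].$$

The second term sums over $k\in D_m$ to at most $C\varrho(\varphi)$. Apply Markov's inequality to it, and the weak-type inequality to the first term. ∎

### B.2 Proof of Lemma A.4

**1°.** Let $F_j$ be the Fejér kernel of degree $j$, and let $W=2F_{2m+1}-F_m$ be the de la Vallée Poussin kernel. It has degree at most $M$, its coefficients on $D_m$ equal one, and $|W(\omega)|\le CM(1+M|\omega|)^{-2}$ on $[-\pi,\pi]$. Since $JM>M+m$,

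$$\tilde\varphi(\theta)=\frac1{JM}\sum_{\theta'\in\Theta}W(\theta-\theta')\tilde\varphi(\theta').$$

Let $\nu_k$ be the average of $|\tilde\varphi|$ over $\Theta_k$. It follows that $|\tilde\varphi(\theta)|\le\sum_{l\in D_m}\beta_{k-l}\nu_l$ for $\theta\in\Theta_k$. Here $\beta\ge0$ is $M$-periodic, and its sum over a period is at most an absolute constant $C_0\ge1$. Set

$$a=12(80C_0+1),\qquad b_*=C_0a^2,\qquad S=\{k:\nu_k>a^2\},\qquad\Sigma=J\sum_{k\in S}\nu_k .$$

Indices $l\notin S$ contribute at most $b_*$ to the bound on $|\tilde\varphi(\theta)|$. Together with Lemma A.3, this gives

$$\Gamma(\varphi)\le C_0\Sigma,\qquad a^2J|S|\le\Sigma,\qquad|S|\le C\varrho(\varphi).\tag{17}$$

**2°.** Let $U_S$ consist of the rows of $U$ in the bands $k\in S$, and put $B=U_S(P-A_\varphi)$. Its rank is at most $J|S|$, and $\|B\|_{\rm op}\le\bar g:=1+g(\varphi)$. By (9), the $(\theta,\theta)$ entry of $BV^H$ is $\frac N{JM}(1-\tilde\varphi(\theta))$. Since $JM\le3N$, we get $\|B\|_*\ge\frac13(\Sigma-J|S|)$.

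Let $\gamma=1/(a\bar g)$. For $0\le u\le\bar g$,

$$\log(1+\gamma u^2)\ge\tfrac\gamma2\min(u^2,au)\ge\tfrac\gamma2(au-a^2/4).$$

By (11), $\mathbb Ee^{-\gamma\|By\|^2}\le\prod_j(1+\gamma\varsigma_j(B)^2)^{-1}$. Hence, with probability at least $1-\alpha$,

$$\|By\|^2\ge\frac a6(\Sigma-J|S|)-\frac{a^2}8J|S|-a\bar g\log(1/\alpha).$$

**3°.** Use $(u-v)_+^2\ge u^2/2-v^2$ in each band of $S$, together with $\kappa^2\le J$. On the same event,

$$\begin{aligned}\|\mathcal T_\lambda U(P-A_\varphi)y\|^2&\ge\tfrac12\|By\|^2-2(J+\lambda)|S|\\&\ge\frac a{12}\Sigma-a^2J|S|-2\lambda|S|-a\bar g\log(1/\alpha).\end{aligned}$$

By (17), $\frac a{12}\Sigma-a^2J|S|\ge80C_0\Sigma\ge80\Gamma(\varphi)$ and $\lambda|S|\le C\lambda\varrho(\varphi)$. ∎

### B.3 Proof of Theorem 3.1

The upper bound is (5). For the lower bound we may assume $\varkappa<\infty$, since the classes are nested and $Q=M$ for large $\varkappa$. We have $Q\le Q_1+Q_2+Q_3$, where

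$$Q_1=\min\Big\{M,\ \bar\varrho\log\frac{eM}{\bar\varrho}+\bar\varrho\kappa\sqrt{\log\Big(e+\frac M{\bar\varrho\kappa}\Big)}\Big\},$$

$$Q_2=\min\{M,s\},\qquad Q_3=\min\{M,(\bar\varrho\varkappa)^{2/3}\}.$$

It suffices to show $\mathrm{Reg}^*\ge cQ_j$ for each $j$. Each time, we construct a finitely supported prior on $\mathcal X(s,\varkappa)$ and a feasible filter depending on $x$. Then $\mathrm{Reg}^*$ is at least the Bayes risk minus the average risk of that filter. Below, $\epsilon_j$ and $\epsilon_{jk}$ are independent uniform signs, and $c_0>0$ is the Bayes risk of estimating one such sign $\epsilon$ from $\epsilon+\zeta_0$.

**1°. Weak bands: the prior.** We shall fix a small absolute constant $c_1\le1/4$ and a large one $q_0\ge4$, and take $m_0\ge q_0$. Put

$$\psi(K)=K\min\{1,\kappa^{-1}\sqrt{\log(M/K)}\}.$$

Let $K$ be the largest integer in $[1,M/q_0]$ with $\psi(K)\le\bar\varrho$. It exists because $\psi(1)\le1$. Put $\ell=\log(M/K)$. We claim that

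$$K\ell\ge cQ_1 .\tag{18}$$

This is clear if $K=\lfloor M/q_0\rfloor$. Otherwise $2\psi(K)\ge\psi(K+1)>\bar\varrho$, so $K>\bar\varrho/2$ and $v:=K\sqrt\ell>\bar\varrho\kappa/2$. Now

$$K\ell\ge\tfrac12K\log(eM/K),\qquad K\ell=v\sqrt\ell\ge cv\sqrt{\log(e+M/v)} .$$

The right-hand sides increase in $K\le M$ and in $v$, respectively, and (18) follows.

Let $d=\lfloor\kappa^2\rfloor\ge\kappa^2/2$, and choose disjoint intervals $I_1,\dots,I_d\subseteq D_n$ of length $M$. The vectors $z^{jk}_t=M^{-1/2}e^{i\omega_kt}\mathbf 1_{I_j}(t)$ are orthonormal. Form $K$ disjoint groups of $q=\lfloor M/K\rfloor$ indices in $D_m$. Let $S$ contain one index from each group, chosen uniformly and independently. Define $\eta>0$ by $d\chi(\eta)=c_1\ell$, and set

$$x=\sqrt\eta\sum_{k\in S}\sum_{j\le d}\epsilon_{jk}z^{jk},\qquad\varphi=a\sum_{k\in S}u^k,\qquad a=\frac\eta{4(1+\eta)} .$$

Since $a\le\frac14\min(1,\sqrt{\chi(\eta)})$, we have $\varrho(\varphi)=aK\le\psi(K)\le\bar\varrho$. Since $\eta\le\chi(\eta)+\sqrt{\chi(\eta)}$,

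$$\|x\|^2=Kd\eta\le K\sqrt\ell\max(\sqrt\ell,\kappa).$$

If $\ell\le\kappa^2$, the right-hand side equals $\psi(K)\kappa^2\le\bar\varrho\kappa^2$. Otherwise $K\le\bar\varrho$, and it is at most $\bar\varrho\log(eM/\bar\varrho)$. Thus (6) ensures $x\in\mathcal X(0,\varkappa)$.

**2°. Weak bands: the two risks.** We have

$$\langle z^{jk},\varphi*z^{jk}\rangle=\sum_{\tau\in D_m}\Big(1-\frac{|\tau|}M\Big)\varphi_\tau e^{-i\omega_k\tau},\qquad\sum_{k\in S}e^{-i\omega_k\tau}=\frac{M\overline{\varphi_\tau}}a .$$

Averaging over the signs, and using $|\tau|<M/2$ and $\|\varphi\|^2=a^2K/M$, gives $\mathbb E\langle x,\varphi*x\rangle\ge\eta daK/2$. Given $S$, the covariance of $x$ is at most $\eta I$, so $\mathbb E\|A_\varphi y\|^2\le(1+\eta)\kappa^2a^2K$. Therefore

$$\mathbb E\mathcal L(\varphi)\le Kd\eta-Kd\big[\eta a-2(1+\eta)a^2\big]=Kd\eta-\tfrac18c_1K\ell .\tag{19}$$

The Bayes risk equals $Kd\eta-\mathbb E\|\mathbb E[x|y]\|^2$. Put

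$$\pi_k=\mathbb P(k\in S\mid y),\qquad T_k=\eta\sum_j\tanh^2\big(2\sqrt\eta\operatorname{Re}\langle z^{jk},y\rangle\big),$$

and let $k^*$ be the element of $S$ in the first group. Given $y$ and $k\in S$, the posterior mean of $\epsilon_{jk}$ is the hyperbolic tangent above. Hence

$$\mathbb E\|\mathbb E[x|y]\|^2=\sum_k\mathbb E\pi_k^2T_k=K\,\mathbb E\pi_{k^*}T_{k^*}\le K(\mathbb E\pi_{k^*})^{1/2}(\mathbb ET_{k^*}^2)^{1/2}.$$

By $\tanh^2u\le\min(1,u^2)$ and Minkowski's inequality,

$$(\mathbb ET_{k^*}^2)^{1/2}\le d\eta\min\{1,C\eta(1+\eta)\}\le Cd\chi(\eta)=Cc_1\ell .$$

Compare the law of $y$ given $k^*$ with its law when the first group is empty. The likelihood ratio has second moment $\cosh^d(2\eta)$ under the latter. The mutual information between $k^*$ and $y$ is therefore at most $d\log\cosh(2\eta)\le4d\chi(\eta)=4c_1\ell$.

Now $\mathbb E\pi_{k^*}$ is the probability that a draw from the posterior equals $k^*$. By Fano's inequality and $\log q\ge\ell/2$,

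$$\mathbb E\pi_{k^*}\le\frac{4c_1\ell+\log2}{\log q}\le8c_1+\frac{2\log2}{\log q_0}.$$

For small $c_1$ and large $q_0$, the Bayes risk is thus at least $Kd\eta-\frac1{16}c_1K\ell$. With (18) and (19), this gives $\mathrm{Reg}^*\ge cQ_1$.

**3°. The term $Q_2$.** Assume $s\ge1$ and let $r=\min(s,m)$. For $\beta>1$, the subspace $\mathcal S=\{z:z_{t+r}=\beta z_t\text{ for all }t\}$ is shift-invariant of dimension $r$. Let $z^0\in\mathcal S$ equal $\beta^{t/r}$ on multiples of $r$ and zero elsewhere. Its shifts $\Delta^jz^0$, $0\le j<r$, span $\mathcal S$.

Let $\varepsilon$ be the sum of the vectors of an orthonormal basis of $P\mathcal S$, taken with random signs and extended by zero outside $D_n$. By (6), $\|\varepsilon\|^2=r\le\varkappa^2$. Some filter $\phi^\varepsilon$ supported in $\{0,\dots,r-1\}$ satisfies $\phi^\varepsilon*z^0=\varepsilon$ on $D_n$. For $G>0$, take

$$x=Gz^0+\varepsilon,\qquad\varphi=\beta^{-1}\delta^{-r}+G^{-1}\phi^\varepsilon .$$

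On $D_n$ we have $\varphi*(Gz^0)=x$, so $\mathcal L(\varphi)=\|A_\varphi(\varepsilon+\zeta)\|^2$. Taking first $\beta$ and then $G$ large makes $\varphi$ arbitrarily small, uniformly in the signs. It is then feasible and has arbitrarily small risk. The Bayes risk is $c_0r$ for all $\beta$ and $G$. Hence $\mathrm{Reg}^*\ge c_0r\ge cQ_2$.

**4°. The term $Q_3$.** Let $c_2>0$ be a small absolute constant. If $c_2Q_3<\bar\varrho\kappa$, then $Q_1\ge c_2Q_3$ and there is nothing left to prove. Otherwise put $K=\lfloor c_2Q_3\rfloor\ge1$. From $\varkappa^2\ge Q_3^3/\bar\varrho^2$ we get

$$K^3\le c_2^3\bar\varrho^2\varkappa^2,\qquad\kappa^2K\le c_2\varkappa^2 .\tag{20}$$

For $c_2\le1/9$ we have $3K\le m$, so $l=\lfloor m/(3K)\rfloor\ge M/(18K)$. With $p=l^{-1}\mathbf 1_{\{0,\dots,l-1\}}$, set

$$x^0=\frac{\varkappa\sqrt l}2\,\Delta^{n+1}p,\qquad\varphi=a\sum_{j=1}^K\epsilon_j\Delta^{-3lj}(p*p),\qquad x=x^0+\varphi*x^0 .$$

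The pulse $x^0$ lies in the margin and has norm $\varkappa/2$. The signal $\varphi*x^0$ is a signed sum of $K$ bumps with disjoint supports inside $D_n$. Choose $a>0$ so that each bump has norm one. Since $p*p*p$ has unit mass on at most $3l$ points, its norm is at least $(3l)^{-1/2}$, and so $a\le4/\varkappa$. By (20), $\|x\|^2=\varkappa^2/4+K\le\varkappa^2$. Thus $x\in\mathcal X(0,\varkappa)$, and the Bayes risk is $c_0K$.

To check feasibility, note that

$$\|\varphi\|^2\le\frac{a^2K}l\le\frac{Ca^2K^2}M,\qquad\|\varphi-\Delta\varphi\|^2=\frac{2a^2K}{l^3}\le\frac{Ca^2K^4}{M^3}.$$

Both sequences are supported in $D_m$, and $|1-e^{-i\omega_k}|\ge4|k|/M$. Parseval's identity therefore gives $\sum_k(1+k^2/K^2)|\tilde\varphi(\omega_k)|^2\le Ca^2K^2$. By the Cauchy–Schwarz inequality and (20),

$$\varrho(\varphi)^2\le Ca^2K^3\le Cc_2^3\bar\varrho^2 .$$

On $D_n$, the error of the filter is $-\varphi*\varphi*x^0-\varphi*\zeta$. For each $\omega$, averaging over the signs gives $\mathbb E|\tilde\varphi(\omega)|^4\le3a^4K^2$. By Plancherel's identity and (20),

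$$\mathbb E\mathcal L(\varphi)\le3a^4K^2\|x^0\|^2+C\kappa^2a^2K^2\le\frac{C\kappa^2K^2}{\varkappa^2}\le Cc_2K .$$

For small enough $c_2$, the filter is feasible and its average risk is at most $c_0K/2$. Hence $\mathrm{Reg}^*\ge c_0K/2\ge cQ_3$. ∎

## References

[Bel18] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 46(1):30–59, 2018.

[BP90] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, LMS Lecture Note Series 158, 1990.

[Cai99] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27(3):898–924, 1999.

[Coh66] A. Cohen. All admissible linear estimates of the mean vector. *Ann. Math. Statist.*, 37:458–463, 1966.

[DS12] A. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*, 40(4):2327–2355, 2012.

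[HJNO15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky. Adaptive recovery of signals by convex optimization. In *COLT*, pages 929–955, 2015.

[HMW73] R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 176:227–251, 1973.

[JN09] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27(2):157–179, 2009.

[LB06] G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52(8):3396–3410, 2006.

[Nem91] A. Nemirovski. On non-parametric estimation of functions satisfying differential inequalities. 1991.

[Nem00] A. Nemirovski. Topics in non-parametric statistics. *École d'Été de Probabilités de Saint-Flour XXVIII*, 2000.

[OHJN16] D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski. Structure-blind signal recovery. In *Advances in Neural Information Processing Systems*, pages 4817–4825, 2016.

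[OHJN18] D. Ostrovskii, Z. Harchaoui, A. Juditsky, and A. Nemirovski. Adaptive denoising of signals with shift-invariant structure. arXiv:1806.04028, 2018.

[Ost24] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024; revised June 2026.

[Pen26] J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9(6):1135–1151, 1981.

[Tsy03] A. Tsybakov. Optimal rates of aggregation. In *COLT*, pages 303–313, 2003.
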